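\documentclass[reqno,12pt]{amsart}
\usepackage{amssymb,amsthm,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cR}{\mathcal{R}}
\numberwithin{equation}{section}

\begin{document}

\title[Optimal stability at spark-level sparsity]{Optimal stability at spark-level sparsity and the $\ell_1$ tail minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Almost every $s$-sparse vector in $\R^N$ is determined by $m=s+r$ linear measurements as soon as $r\ge1$. We find how much noise must be amplified in recovering it. Over all random matrices and all decoders, the best factor that can be guaranteed for each signal is $(m/r)^{\Theta(\log(N/r))}$. This is $N^{\Theta(\log s)}$ when $m=s+1$, and $\exp(\Theta(\log^2(1/\varepsilon)))$ when $s/N$ is fixed and $r=\varepsilon N$. The optimum is attained by $\ell_1$ tail minimization with a Gaussian matrix whose columns are randomly rescaled, provided $r\ge C\log N\log\log N$. If the entries of the signal are i.i.d.\ and the non-zero ones have a bounded density, a weighted version of the procedure has amplification polynomial in $1/\varepsilon$. For these sources this answers a question of Wu and Verd\'u, whose bound is exponential in $1/\varepsilon$.
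\end{abstract}
\maketitle

\section{Introduction}

In compressed sensing we are given $b=Ax+e$, where $A\in\R^{m\times N}$ is known, $x$ has at most $s$ non-zero entries, and $\|e\|_2\le\eta$. Basis pursuit returns $x$ up to an error $O(\eta)$ from $O(s\log(N/s))$ Gaussian measurements \cite{CRT}. No method recovers all $s$-sparse vectors with one matrix when $s>m/2$.

\medskip

Lai, Li and Mondo \cite{LLM} studied the \emph{spark-level} range $m/2<s<m$. They showed that a full spark matrix still determines almost every $s$-sparse vector. They also observed numerically that such vectors are often found by \emph{tail minimization}, which repeatedly minimizes the $\ell_1$ norm outside an estimated support. Their work leaves two questions. Does this measure theoretical uniqueness survive noise as $s$ approaches $m$? And can tail minimization be proved to work there?

\subsection*{Earlier work}
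Tail minimization was introduced, under the name iterative support detection, by Wang and Yin \cite{WY}. They analyzed one step through a truncated null space property and left a global guarantee open. Huang and Li \cite{HL} give error bounds when a good support estimate is available. Two steps of reweighting improve the threshold of basis pursuit by a small amount for suitable random amplitudes \cite{KXAH}. Xu and Cho \cite{XC} extended this to other amplitudes by rescaling the columns at random.

\medskip

Close to $s=m$, stability has been studied for signals with i.i.d.\ entries of law
\begin{equation}\label{source}
(1-\rho)\delta_0+\rho P,\qquad 0<\rho<1,\quad P\text{ absolutely continuous},
\end{equation}
and $m\approx(\rho+\varepsilon)N$. Message passing with spatially coupled matrices and a known prior is robust for each fixed $\varepsilon>0$ \cite{KMSSZ,DJM}. Wu and Verd\'u \cite[Theorem 6]{WV} constructed decoders with Lipschitz constant $e^{O(1/\varepsilon)}$. They asked for the best constant, and in particular whether it can be polynomial in $1/\varepsilon$ \cite[Remark 6]{WV}. In the other direction, packing arguments such as those of \cite{DIPW,PW} force an amplification of only a fixed power of $N/s$ when $m\le 2s$. They do not detect the approach of $s$ to $m$.

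\subsection*{Stability and the algorithm}
A \emph{scheme} consists of a random matrix $A\in\R^{m\times N}$, whose columns satisfy $\E\|a_j\|_2^2\le1$, and a measurable decoder $\cR$. It is \emph{$\kappa$-stable with probability $\pi$} if, for each $s$-sparse $x$, with probability at least $\pi$,
\begin{equation}\label{stable}
\|\cR(A,Ax+e,\eta)-x\|_2\le\kappa\eta\quad\text{for all }\eta>0\text{ and all }\|e\|_2\le\eta .
\end{equation}
Let $\kappa(N,m,s)$ be the infimum of such $\kappa$ over all schemes, with $\pi=1/2$. Throughout,
\[
r=m-s,\qquad L=\log(N/r),
\]
logarithms are natural, and $c,C$ are positive absolute constants. In the theorems about schemes we assume, for a large absolute constant $C_0$, that
\begin{equation}\label{standing}
s\ge2,\qquad m/2\le s<m\le N/2,\qquad N\ge C_0r.
\end{equation}

Our matrices have the form $A=GD$. Here $G$ has i.i.d.\ $N(0,1/m)$ entries, and $D=\operatorname{diag}(U_1^\beta,\dots,U_N^\beta)$, where the $U_j$ are i.i.d.\ uniform on an interval $[u_0,1]$ and independent of $G$. We always write $z=Dx$, so that $b=Gz+e$. Rescaling the columns is the idea of \cite{XC}. The use of widely different scales, decoded one after another, is familiar from power allocation in sparse superposition codes \cite{JB}.

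The decoder runs through the \emph{levels} $\theta\in4^{\mathbb Z}$, and uses weights satisfying
\begin{equation}\label{weights}
1\le w_j(\theta)\le w_j(\theta/4)\le\sqrt2\,w_j(\theta).
\end{equation}
The weights are all equal except in Theorem \ref{th:iid}. With equal weights, this is tail minimization with the geometric thresholds of \cite{WY}.

\medskip
\noindent\textbf{Tail minimization algorithm}
\begin{enumerate}
\item Put $\theta_*=5\cdot10^4\,\eta\sqrt m/r$ and $T=\emptyset$. Let $\theta$ be the smallest level that is at least $\max(\theta_*,2\|b\|_2+2\eta)$.
\item Let $u$ be any solution of
\[
\min_u\ \sum_{j\notin T}w_j(\theta)|u_j|\quad\text{subject to}\quad\|Gu-b\|_2\le\eta .
\]
\item If $\theta<4\theta_*$, output $D^{-1}u$. Otherwise replace $\theta$ by $\theta/4$, put $T=\{j:|u_j|>\theta w_j(\theta)\}$, and return to step (2).
\end{enumerate}
The number of convex programs solved is $O(\log m+\log(1+\|b\|_2/\eta))$.

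\subsection*{Theoretical contribution}
Our main result, contained in Theorems \ref{th:tail}, \ref{th:last} and \ref{th:lower}, is that under \eqref{standing}
\begin{equation}\label{law}
\Big(\frac m{m-s}\Big)^{c\log\frac N{m-s}}\ \le\ \kappa(N,m,s)\ \le\ \Big(\frac m{m-s}\Big)^{C\log\frac N{m-s}} .
\end{equation}
Tail minimization attains the upper bound whenever $s\le m-C\log N\log\log N$, with no assumption on the amplitudes. At $s=m-1$ the optimum is $N^{\Theta(\log s)}$, so polynomial stability is impossible as $s\to\infty$. We also give an efficient decoder with quasi-polynomial amplification there.

When $s/N$ is fixed and $r=\varepsilon N$, \eqref{law} gives $\exp(\Theta(\log^2(1/\varepsilon)))$, independently of the dimension. Random signals behave differently. For the source \eqref{source} with a bounded density we obtain a Lipschitz constant polynomial in $1/\varepsilon$, of degree $O(\log(2/\rho))$ (Theorem \ref{th:iid}). For Gaussian $P$ and small $\rho$, this order of the degree is optimal (Theorem \ref{th:iidlower}).

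\medskip

Section 2 analyzes tail minimization, Section 3 treats small values of $r$, and Section 4 proves the lower bounds.

\section{Recovery by Tail Minimization}

\begin{theorem}\label{th:tail}
Assume \eqref{standing}. Let $u_0=r/m$ and $w_j\equiv\sqrt{L+8}$. There is $\beta=O(L)$ such that $A=GD$ with the tail minimization algorithm is $(m/r)^{CL}$-stable with probability $1-CLe^{-cr/L}$.
\end{theorem}

\begin{theorem}\label{th:iid}
Let $x\in\R^N$ have i.i.d.\ entries of law \eqref{source}, where $P$ has a bounded density. Let $0<\varepsilon\le\min(\rho,1-\rho)$, $m=\lfloor(\rho+\varepsilon)N\rfloor$, and
\[
\kappa=(4\rho/\varepsilon)^{C_P\log(2/\rho)},
\]
where $C_P$ depends only on $P$. For large $N$ there are matrices $A_N\in\R^{m\times N}$ with $\|A_N\|_F^2\le N$ for which weighted tail minimization satisfies \eqref{stable}, with probability over $x$ tending to $1$. Moreover, there are $\kappa$-Lipschitz maps $\cR_N:\R^m\to\R^N$ with $\PP(\cR_N(A_Nx)=x)\to1$.
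\end{theorem}

We need three lemmas. Following the notation for weighted sparsity in \cite{RW}, put $w(Q)=\sum_{j\in Q}w_j^2$ and $\|h\|_{1,w}=\sum_jw_j|h_j|$. The first lemma is a truncated null space property. Unlike that of \cite{WY}, it also controls small sets of coordinates \emph{inside} the set $H$ that is not penalized.

\begin{lemma}\label{lem:nsp}
Fix $H\subset\{1,\dots,N\}$ with $d=m-|H|\ge1$, and put $q=d/2500$. Fix weights $w_j\ge 1$ with $\sum_je^{-w_j^2}\le q$. With probability at least $1-e^{-d/250}$,
\begin{equation}\label{nsp}
\|h_{Q\cup H^c}\|_2\le\max\Big(\frac{\|h_{H^c}\|_{1,w}}{\sqrt q},\ 2\sqrt{\frac md}\,\|Gh\|_2\Big)
\end{equation}
for all $h\in\R^N$ and all $Q$ with $w(Q)\le q$.
\end{lemma}

\begin{proof}
We use Gordon's theorem \cite{Gor}: if $\Gamma$ is a standard Gaussian matrix with $d$ rows, $g$ is a standard Gaussian vector, and $\mathcal K$ is a closed set of unit vectors, then with probability at least $1-e^{-t^2/2}$,
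\[
\min_{v\in\mathcal K}\|\Gamma v\|_2\ge\frac d{\sqrt{d+1}}-\E\max_{v\in\mathcal K}\langle g,v\rangle-t .
\]
Fix $Q$. Choose $O\in\R^{d\times m}$, depending only on $G_{H\setminus Q}$, with orthonormal rows and $OG_{H\setminus Q}=0$. Then $\Gamma=\sqrt m\,OG_{Q\cup H^c}$ is standard Gaussian. Let $\mathcal K$ consist of the unit vectors on $Q\cup H^c$ with $\|v\|_{1,w}\le2\sqrt q$. For these vectors,
\[
\langle g,v\rangle\le4\sqrt q+\Big(\sum_j(|g_j|-2w_j)_+^2\Big)^{1/2}.
\]
Since $\E(|g_j|-2w_j)_+^2\le e^{-2w_j^2}$, the expected maximum is at most $5\sqrt q=\sqrt d/10$. Taking $t=\sqrt d/10$, we get $\|\Gamma v\|_2\ge\sqrt d/2$ on $\mathcal K$, except with probability $e^{-d/200}$.

Now let $v=h_{Q\cup H^c}\neq0$. If $v/\|v\|_2\in\mathcal K$, then $\sqrt d\,\|v\|_2/2\le\|\Gamma v\|_2\le\sqrt m\|Gh\|_2$. Otherwise
\[
2\sqrt q\|v\|_2<\|v\|_{1,w}\le\sqrt q\|v\|_2+\|h_{H^c}\|_{1,w}.
\]
In both cases \eqref{nsp} holds. The number of sets $Q$ is at most $e^q\prod_j(1+e^{-w_j^2})\le e^{2q}$, and a union bound completes the proof.
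\end{proof}

For an $s$-sparse $z$ and a level $\theta$, write $w=w(\theta)$ and define
\[
H(\theta)=\{j:|z_j|>\theta w_j\},\quad d(\theta)=m-|H(\theta)|,\quad\psi(\theta)=\frac1\theta\|z_{H(\theta)^c}\|_{1,w}.
\]
Note that $d(\theta)\ge r$. With $q=d(\theta)/2500$, we call the level \emph{good} if
\begin{equation}\label{good}
\sum_je^{-w_j^2}\le q,\qquad\max_jw_j^2\le q/2,\qquad\psi(\theta)\le q/1000,
\end{equation}
and \eqref{nsp} holds for $H=H(\theta)$. The sets $H(\theta)$ do not depend on $G$, although the sets $T$ do. For each weight vector they are nested, so at most one has any given size. Hence Lemma \ref{lem:nsp} holds at all levels satisfying \eqref{good} and $d(\theta)\ge d_0$, except with probability $Ce^{-d_0/250}$ for each distinct weight vector.

\begin{lemma}\label{lem:step}
Suppose $\|z\|_2\le2\|Gz\|_2$ and $\|Gz-b\|_2\le\eta$. If all levels visited up to and including $\theta$ are good, then in step (2) at level $\theta$,
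\[
w(T\triangle H(\theta))\le q/4,\qquad\|u-z\|_\infty\le\theta\sqrt q/250,\qquad d(\theta/4)\ge0.99\,d(\theta).
\]
If all visited levels are good, the last iterate satisfies $\|u-z\|_2\le Cw_{\max}(m/r)\eta$, where $w_{\max}$ is the largest weight.
\end{lemma}

\begin{proof}
At the first level $\theta\ge\|z\|_2$, so $T=H(\theta)=\emptyset$. Suppose $w(T\triangle H)\le q/4$ at a good level, where $H=H(\theta)$. Put $h=u-z$ and
\[
\mathcal M=\max_{w(Q)\le q}\|h_{Q\cup H^c}\|_2 .
\]
Since $z$ is feasible, $\|u_{T^c}\|_{1,w}\le\|z_{T^c}\|_{1,w}$. This gives $\|h_{(T\cup H)^c}\|_{1,w}\le\|h_{H\setminus T}\|_{1,w}+2\|z_{H^c}\|_{1,w}$. By the Cauchy--Schwarz inequality,
\[
\|h_{H^c}\|_{1,w}\le\|h_{T\triangle H}\|_{1,w}+2\theta\psi\le\tfrac12\sqrt q\,\mathcal M+2\theta\psi .
\]
We insert this in \eqref{nsp}, and use $\|Gh\|_2\le2\eta$ and $\theta\ge\theta_*$, to obtain
\[
\|h\|_\infty\le\mathcal M\le\max\big(4\theta\psi/\sqrt q,\ 4\eta\sqrt{m/d}\big)\le\theta\sqrt q/250 .
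\]

Let $B_1=\{j:|h_j|\ge\theta w_j/8\}$ and $B_2=\{j\notin H:|z_j|\ge\theta w_j/8\}$. Every $Q\subset B_1$ with $w(Q)\le q$ satisfies $w(Q)\le64\mathcal M^2/\theta^2\le q/900$. Adding the elements of $B_1$ one at a time, and using $w_j^2\le q/2$, we get $w(B_1)\le q/900$. Also $w(B_2)\le8\psi\le q/125$.

Let primes refer to the next level. By \eqref{weights}, the new threshold $\theta'w_j'$ lies between $\theta w_j/4$ and $\theta w_j/2$. An index outside $B_1\cup B_2$ therefore belongs to both $T'$ and $H'$ if it is in $H$, and to neither otherwise. Moreover $H'\setminus H\subset B_2$. Hence $d'\ge0.99d$, and
\[
w'(T'\triangle H')\le2(q/900+q/125)\le q'/4 .
\]
This completes the induction.

At the last level, cover $H$ by at most $1+2mw_{\max}^2/q$ sets of weight at most $q$. Then $\|h\|_2^2\le3mw_{\max}^2\theta^2/250^2$, and $\theta<4\theta_*$ gives the final bound.
\end{proof}

It remains to see that rescaling produces good levels, whatever the amplitudes of $x$. Write $z_1^*\ge z_2^*\ge\cdots$ for the moduli of the entries of $z$.

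\begin{definition}
Let $0<\gamma\le1$, $\Lambda\ge2$ and $\Delta(n)=\lceil\gamma(m-n)\rceil$. An $s$-sparse vector $z$ is \emph{$(\gamma,\Lambda)$-spread} if $z^*_{n+\Delta(n)}\le z_n^*/\Lambda$ for $1\le n\le s$.
\end{definition}

\begin{lemma}\label{lem:spread}
Let $u_0=r/m$, $B\ge30$ and $\beta=B\gamma^{-1}\log\Lambda$. For every $s$-sparse $x$, the probability that $Dx$ is not $(\gamma,\Lambda)$-spread is at most
\[
C\big((\gamma B)^{-1}+B^{-1/2}\big)e^{-\gamma r/64}.
\]
\end{lemma}

\begin{proof}
Take $S\supset\operatorname{supp}x$ with $|S|=s$, and put $F(t)=\sum_{j\in S}\PP(|z_j|\le t)$ for $t>0$. If $x_j\ne0$, then $\PP(|z_j|\le t)+r/s$ equals $(m/s)(t/|x_j|)^{1/\beta}$ truncated to the interval $[r/s,m/s]$. If $x_j=0$, it is constant. Summing over $S$, we get
\begin{equation}\label{growth}
r+F(t/\Lambda)\ge\Lambda^{-1/\beta}(r+F(t))\ge(1-\gamma/B)(r+F(t)).
\end{equation}

Condition on $|z_i|=t>0$ for one $i\in S$, and put $y=r+F(t)$. Among the other indices of $S$, let $Y$ count those with $|z_j|\le t$, and let $X$ count those with $t/\Lambda<|z_j|\le t$. Both are sums of independent indicators. We have $r+\E Y\ge y-1$, and $\E X\le\gamma y/B$ by \eqref{growth}.

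Almost surely $z_i$ has rank $n=s-Y$. The required inequality fails at this rank only if $X\ge\lceil\gamma(r+Y)\rceil$. In that case either $X\ge a:=\max(1,\gamma y/4)$, or both $X\ge1$ and $r+Y<y/4$. The second case is impossible if $y\le4$. By the Chernoff and Markov inequalities, the two cases have probabilities at most
\[
(4e/B)^a\le\frac{30}Be^{-\gamma y/4}\qquad\text{and}\qquad\min(y/B,e^{-y/16})\le\sqrt{y/B}\,e^{-y/32}.
\]
Summing over $i$ amounts to integrating these bounds against $dF(t)$. Since $F$ is continuous, the result is at most their integral over $y\ge r$, which gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:tail}]
Let $w^2=L+8$ and $\gamma=10^{-7}/w^2$. Suppose $z$ is $(\gamma,2)$-spread. We claim that
\begin{equation}\label{spreadgood}
\text{\eqref{good} holds at every level with }\gamma d(\theta)\ge1/2 .
\end{equation}
Indeed, $Ne^{-w^2}=re^{-8}\le q$ and $q\ge2000w^2$. Let $n=|H(\theta)|$. Beyond rank $n$ the moduli are at most $\theta w$, and they drop by a factor $2$ every $\Delta(n)$ places. Thus $\psi\le2w^2\Delta(n)\le4\gamma w^2d=q/1000$.

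We may assume $\gamma r\ge1/2$, since otherwise the theorem is vacuous for large $C$. Apply Lemma \ref{lem:spread} with $\Lambda=2$ and $B=30$, so that $\beta=O(L)$. Apply Lemma \ref{lem:nsp} conditionally on $D$, and note that $\|z\|_2\le2\|Gz\|_2$ except with probability $e^{-cm}$. With probability at least $1-CLe^{-cr/L}$, the hypotheses of Lemma \ref{lem:step} then hold at all levels, for all $\eta$ and $e$. The error in $x$ is at most $(m/r)^\beta\cdot Cw(m/r)\eta$. This is at most $(m/r)^{CL}\eta$, because $m/r\ge2$.
\end{proof}

For random amplitudes, a column with a large scale is unlikely to carry an entry that is still undetected at a low level. The weights below use this fact.

\begin{proof}[Proof of Theorem \ref{th:iid}]
Let $X$ have law $P$. Rescaling the signal does not change $\kappa$, so we may assume $\PP(|X|\le1)\ge1/2$. Choose $M\ge1$ with $\PP(|X|\le a)\le Ma$ for all $a>0$. Put $s=\lfloor(\rho+\varepsilon/2)N\rfloor$, so that $x$ is $s$-sparse with probability tending to $1$. Let
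\[
u_0=\varepsilon/(4\rho),\qquad w_0^2=\log(10^5/\rho),\qquad\beta=10^9Mw_0^2 .
\]
For a level $\theta$, let $\nu$ be $(\theta w_0)^{1/\beta}$ truncated to $[u_0,1]$, and put
\[
w_j(\theta)=w_0\max(1,U_j/\nu)^{\beta/4}.
\]
These weights satisfy \eqref{weights}. We estimate the means of the quantities in \eqref{good}, using that $U_j$ has density at most $2$.

If $U_j<\nu$ and $|x_j|\le1$, then $j\notin H(\theta)$. Hence, for large $N$,
\[
\E\,d(\theta)\ge m-\rho N+\tfrac12\rho N(\nu-u_0)\ge\tfrac12\rho N\nu .
\]
Next,
\[
\E\sum_je^{-w_j^2}\le2N\nu\Big(e^{-w_0^2}+\int_1^\infty e^{-w_0^2y}dy\Big)\le4\cdot10^{-5}\rho N\nu .
\]
Finally, $\psi=\sum_jw_j^2Y_j\mathbf 1_{Y_j\le1}$ with $Y_j=|x_j|U_j^\beta/(\theta w_j)$. Condition on $x_j\ne0$.

On $\{U_j\le\nu\}$ we have $w_j=w_0$ and $Y_j=aU_j^\beta$, with $a$ independent of $U_j$. For every $a$, $\int_0^\nu av^\beta\mathbf 1_{av^\beta\le1}dv\le\nu/\beta$. On $\{U_j>\nu\}$ we have $\theta w_0\le\nu^\beta$, so
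\[
w_j^2\,\PP(Y_j\le1\mid U_j)\le M\theta w_j^3U_j^{-\beta}\le Mw_0^2(\nu/U_j)^{\beta/4}.
\]
Integrating the two parts gives
\[
\E\psi\le2\rho Nw_0^2\nu(1+8M)/\beta\le2\cdot10^{-8}\rho N\nu .
\]

So the means satisfy the first and third inequalities in \eqref{good} with a factor $5$ to spare. The weights are bounded by $w_0u_0^{-\beta/4}$, and $\nu$ takes finitely many values, all independent of $N$. For each value of $\nu$, the summands of $|H(\theta)|$ and $\psi(\theta)$ are i.i.d.\ and are bounded monotone functions of $\theta$, or differences of two such functions. By the Glivenko--Cantelli theorem, all three quantities are within $o(N)$ of their means, uniformly in $\theta$. Thus, with probability tending to $1$, \eqref{good} holds at all levels, and by Lemma \ref{lem:nsp} all levels are good.

Lemma \ref{lem:step} now gives \eqref{stable} with the constant $Cw_0u_0^{-1-5\beta/4}\le\kappa$. Also $\|GD\|_F^2\le N$ with probability tending to $1$. By Fubini's theorem we can fix $A_N=GD$ with this property so that the set $E_N$ of signals satisfying \eqref{stable} has probability tending to $1$.

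For $x,x'\in E_N$, apply \eqref{stable} to the midpoint of $A_Nx$ and $A_Nx'$. This gives $\|x-x'\|_2\le\kappa\|A_N(x-x')\|_2$. By Kirszbraun's theorem, the inverse of $A_N|_{E_N}$ extends to a $\kappa$-Lipschitz map on $\R^m$.
\end{proof}

\section{Recovery up to $s=m-1$}

\begin{theorem}\label{th:last}
Assume \eqref{standing}, with any $r\ge1$.
\begin{enumerate}
\item We have $\kappa(N,m,s)\le(m/r)^{CL}$.
\item Tail minimization, followed by polynomially many least squares problems, gives a scheme that is $(m/r)^{C\log^3N}$-stable with probability $1/2$.
\end{enumerate}
\end{theorem}

Let $I_n$ be the index set of the $n$ largest entries of $z$ in modulus, with ties broken by index, and let $\alpha_n=\lceil(m-n-1)/10\rceil$. Recall that $N$ is large by \eqref{standing}.

\begin{lemma}\label{lem:smin}
For fixed $z$, with probability at least $1-2/N$, we have $\|G\|\le N$ and $\sigma_{\min}(G_J)\ge N^{-9}$ whenever $0\le n\le s$, $J\supset I_n$ and $|J\setminus I_n|\le2\alpha_n$.
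\end{lemma}

\begin{proof}
The first bound follows from $\E\|G\|_F^2=N$. For $J$ as stated, $k:=m-|J|+1\ge\max(\alpha_n,1)$. The distance from a column of $\sqrt m\,G_J$ to the span of the others is a $\chi$ variable with $k$ degrees of freedom. It is below $N^{-8}$ with probability at most $N^{-8k}$. For each $n$ there are at most $N^{4\alpha_n}$ sets $J$. So, except with probability $m^2N^{-4}$, all these distances are at least $N^{-8}$. In that case $\sigma_{\min}(G_J)\ge N^{-8}/m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:last}]
In both parts we take $u_0=r/m$ and $\Lambda=N^{13}$, and we work on the event of Lemma \ref{lem:smin}.

\medskip

(1) If the probability in Theorem \ref{th:tail} is at least $1/2$, we are done. Otherwise $r\le CL^2$, so $\log N=L+\log r\le CL$. It is then enough to prove the bound $(m/r)^{C\log N}$.

Let $\mathcal Z$ be the set of $(1/10,\Lambda)$-spread vectors. By Lemma \ref{lem:spread}, $z\in\mathcal Z$ with probability at least $0.9$ for some $\beta=O(\log N)$. The decoder outputs $D^{-1}z'$ for any $z'\in\mathcal Z$ with $\|Gz'-b\|_2\le\eta$.

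Let $h=z'-z$, and suppose $\mu=\|h\|_\infty>0$. Let $n$ be the number of entries of $z$ of modulus above $3\mu$. Since $z$ is spread, at most $\alpha_n$ of its moduli lie in $(3\mu/\Lambda,3\mu]$. The vector $z'$ has at least $n$ moduli above $2\mu$, so at most $\alpha_n$ of its moduli lie in $(3\mu/\Lambda,2\mu]$. Also, $|z_j'|>2\mu$ implies $|z_j|>\mu$. Therefore Lemma \ref{lem:smin} applies to
\[
J=\{j:\max(|z_j|,|z_j'|)>3\mu/\Lambda\}.
\]
Outside $J$ we have $|h_j|\le6\mu/\Lambda<\mu$, so $\|h_J\|_2\ge\mu$. Hence
\[
2\eta\ge\|Gh\|_2\ge N^{-9}\mu-6N^{3/2}\mu/\Lambda\ge N^{-10}\|h\|_2 .
\]
The error in $x$ is at most $2N^{10}(m/r)^\beta\eta$, as required.

\medskip

(2) Take $w$ and $\gamma$ as in the proof of Theorem \ref{th:tail}, and $B=C/\gamma$ in Lemma \ref{lem:spread}. Then $\beta=O(\log^3N)$, and $z$ is $(\gamma,\Lambda)$-spread with probability at least $0.9$. We first either finish, or find $I_n$ for some $n$ with $\gamma(m-n)\le1$.

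If $\gamma m\le1$, take $n=0$. Otherwise, by \eqref{spreadgood} and Lemma \ref{lem:nsp}, outside an event of probability $0.1$ we have $\|z\|_2\le2\|Gz\|_2$ and all levels with $\gamma d\ge1/2$ are good. Run the algorithm, and interrupt it after step (2) as soon as $\gamma(m-|T|)\le3/4$. By Lemma \ref{lem:step}, $m-|T|$ differs from $d$ by at most $10^{-4}d$, and $d$ drops by at most one percent per level. By induction, all visited levels have $\gamma d\ge1/2$. If there is no interruption, Lemma \ref{lem:step} gives the result.

At an interruption $\gamma d\le0.8$, so $\|u-z\|_\infty\le\theta\sqrt q/250<\theta w$. Put $n=m-\lfloor1/\gamma\rfloor$. Then $|H(\theta)|>n$, so $z_{n+1}^*>\theta w$. If $n\geq 1$, we also have $z_n^*\ge\Lambda z_{n+1}^*$. Thus $I_n$ consists of the $n$ largest entries of $u$.

We continue greedily from $T=I_n$. If $|T|=s$ or $\operatorname{dist}(b,\operatorname{ran}G_T)\le N^{12}\eta$, we stop and take the least squares solution on $T$. Otherwise we add to $T$ the index that makes this distance smallest, and repeat.

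To analyze one step, suppose $T=I_n$ and put $a=z_{n+1}^*$. If $n<s$, then $\Delta(n+1)=1$, so $e'=b-Gz_{I_{n+1}}$ satisfies $\|e'\|_2\le\eta+N^{3/2}a/\Lambda$.

If we do not stop, then $N^{12}\eta<\eta+N^{3/2}a$, and so $\|e'\|_2\le2N^{-10}a$. Adding the index in $I_{n+1}\setminus I_n$ leaves a distance of at most $\|e'\|_2$. By Lemma \ref{lem:smin}, any other index leaves at least $N^{-9}a-\|e'\|_2>\|e'\|_2$. So the next set is $I_{n+1}$.

If we stop, then $a=0$ or $N^{-9}a-\|e'\|_2\le N^{12}\eta$. In both cases $a\le2N^{21}\eta$. The least squares solution differs from $z$ by at most $\sqrt Na+N^9(\eta+N^{3/2}a)\le N^{33}\eta$. Applying $D^{-1}$ completes the proof.
\end{proof}

\section{Failure of All Decoders Beyond These Bounds}

In this section $g$ is a standard Gaussian vector in $\R^m$, independent of everything else. The lower bound in \eqref{law} holds even for Gaussian noise of one known size.

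\begin{theorem}\label{th:lower}
Assume \eqref{standing}. For every random matrix with $\E\|a_j\|_2^2\le1$ for all $j$, every decoder $\cR$ and every $\sigma>0$, there is an $s$-sparse $x$ with
\[
\PP\Big(\|\cR(A,Ax+\sigma g)-x\|_2\le(m/r)^{cL}\sigma\sqrt m\Big)\le\frac13 .
\]
Consequently $\kappa(N,m,s)\ge(m/r)^{cL}$, with a smaller $c$.
\end{theorem}

The idea is to count, scale by scale, the small singular values of $A$ on the support $S$. If $k$ of them are below $t$, then at scale $t$ the data can be explained by $s-k/2$ columns. The remaining indices must be identified at finer scales, where few dimensions are available. So the count can grow only slowly with $t$, and yet it has to come close to $s$.

Write $\Sigma_T=\{x\ge0:\operatorname{supp}x\subset T,\ \sum_jx_j=s\}$. This simplex has volume $\sqrt{|T|}\,s^{|T|-1}/(|T|-1)!$, which increases with $|T|\le s$. Let $V$ be its value at $|T|=s$.

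\begin{proposition}\label{prop:core}
Let $2\le s<m$, $p=m-s+1$, $\omega=m/p$ and $\lambda=\log(N/p)$. Suppose that $\lambda$ exceeds a large absolute constant and $4/3\le\omega\le e^{\lambda/300}$. Let $S$ be a uniformly random $s$-subset of $\{1,\dots,N\}$, and let $x$ be uniform on
\[
\Sigma_S'=\{x\in\Sigma_S:x_j\ge1/(4\omega)\text{ for all }j\in S\}.
\]
There is $0<t_0\le32\,\omega^{-\lambda/432}$ such that, for every fixed $A\in\R^{m\times N}$ and every $\cR$,
\[
\PP\Big(\|A_S\|_F^2\le16s\ \text{ and }\ \|\cR(Ax+t_0g)-x\|_2\le\frac{\sqrt p}{256\,\omega}\Big)\le\frac14 .
\]
\end{proposition}

\begin{proof}
Put $\alpha=144/\lambda$, $t_0=16\cdot2^{-\lfloor\log_2\omega/(3\alpha)\rfloor}$ and $b=Ax+t_0g$. We consider only supports with $\|A_S\|_F^2\le16s$. Since $\E\|x\|_2^2\le2s$, we may also assume $\|x\|_2^2\le32s$ and $\|g\|_2^2\le16m$, at a cost of $1/8$ in probability. We will use that the unit ball of $\R^n$ has volume at most $(2\pi e/n)^{n/2}$.

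\medskip
\emph{Choice of a scale.} Let $E_S$ be the space of vectors supported on $S$ with sum zero. Let $\sigma_1\le\dots\le\sigma_{s-1}$ be the singular values of $A|_{E_S}$, and let $k(u)=\#\{i:\sigma_i\le u\}$. Choose $t=t(S)\in\{t_0,2t_0,4t_0,\dots\}$ to maximize $(p+k(t))t^{-\alpha}$, and put $k=k(t)$.

Comparison with $t_0$ gives $(t/t_0)^\alpha\le\omega$, so $t$ has at most $\lambda^2$ possible values. At most $s/16$ of the $\sigma_i$ exceed $16$, so comparison with $16$ gives
\[
p+k\ge\tfrac{15}{16}m(t_0/16)^\alpha\ge\tfrac{15}{16}\omega^{2/3}p\ge\tfrac98p .
\]
Thus $k\ge p/8$. Moreover, $p+k(u)\le(p+k)(2u/t)^\alpha$ for all $u\ge t_0$. Put $t'=105\,\omega t$. Since $(210\omega)^\alpha\le2$,
\begin{equation}\label{integral}
\int_{t_0}^{t'}(p+k(u))\frac{du}u\le\frac{2(p+k)}\alpha=\frac{(p+k)\lambda}{72}.
\end{equation}

\medskip
\emph{The data lie near a smaller face.} Let $K\subset E_S$ be spanned by the first $k$ right singular vectors, and let $v$ be a vertex of the polytope
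\[
\{v\in K:-x_i\le v_i\le2s/k\text{ for }i\in S\}.
\]
At least $k$ coordinates of $v$ are at an endpoint. The positive and negative parts of $v$ have the same sum, which is at most $s$. So at most $k/2$ coordinates are at the upper endpoint. Hence $x+v\in\Sigma_{T_0}$ for some $T_0\subset S$ with $|T_0|\le s-k/2$. Also $\|v\|_2^2\le32s+2s^2/k\le272\,\omega^2p$. Therefore
\[
\operatorname{dist}(b,A\Sigma_{T_0})\le t\|v\|_2+4t_0\sqrt m\le21\,\omega t\sqrt p .
\]
The nearest point to $b$ lies in a face of $A\Sigma_{T_0}$ to which the residual is orthogonal. Apply Carath\'eodory's theorem in that face. We obtain $T\subset T_0$ such that $A$ is injective on $E_T$ and $b$ lies in the prism
\[
\Pi(T,t)=\{y+y':y\in A\Sigma_T,\ y'\perp AE_T,\ \|y'\|_2\le21\,\omega t\sqrt p\}.
\]
The prism depends on $T$ and $t$, and not otherwise on $S$. With $j=s-|T|$, we have $k\le2j$, $p\le16j$, and
\begin{equation}\label{prism}
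\operatorname{vol}\Pi(T,t)\le V\,(t')^{p+j}\prod_{i>j}\sigma_i .
\end{equation}

\medskip
\emph{The density of the data.} Fix $S$ and put $k_0=k(t_0)\le k$. The volume of $\Sigma_S'$ is $(1-1/(4\omega))^{s-1}V\ge e^{-p}V$. Use the right singular vectors as coordinates for $x-\mathbf 1_S$, and integrate out the first $k_0$ of them. On the event $\|x\|_2^2\le32s$, the remaining coordinates have density at most
\[
\frac{e^p}V\Big(\frac{600s}{k_0}\Big)^{k_0/2}\le\frac{e^{2p}(25\omega)^k}V,
\]
where the power is $1$ if $k_0=0$. The map $A$ multiplies these coordinates by the $\sigma_i$. In the $p+k_0$ orthogonal directions, the noise has density at most $t_0^{-p-k_0}$. So the law of $b$ given $S$, restricted to this event, has density at most
\[
f_S=\frac{e^{2p}(25\omega)^k}{V\,t_0^p\prod_i\max(\sigma_i,t_0)} .
\]
The integral in \eqref{integral} equals $p\log(t'/t_0)+\sum_i\log_+(t'/\max(\sigma_i,t_0))$. Hence, whenever $T\subset S$, $t=t(S)$ and $j\ge k/2$, \eqref{integral} and \eqref{prism} give
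\begin{equation}\label{mass}
f_S\operatorname{vol}\Pi(T,t)\le e^{32j}(25\omega)^{2j}e^{j\lambda/4}\le e^{j\lambda/3}.
\end{equation}

\medskip
\emph{Counting.} Call $S$ \emph{compatible} with $b$ if $\Sigma_S'$ contains a point within $\sqrt p/(256\omega)$ of $\cR(b)$. Points of $\Sigma_S'$ and $\Sigma_{S'}'$ are at distance at least $\sqrt{|S\setminus S'|}/(4\omega)$. So two supports compatible with the same $b$ satisfy $|S\setminus S'|\le p/1024$. Their number is at most
\[
(1024\,eN/p)^{p/512}\le e^{p\lambda/256}\le e^{j\lambda/16}.
\]
If the decoder succeeds, the true support is compatible with $b$. Integrate over $b\in\Pi(T,t)$, sum over the compatible supports, and use \eqref{mass}. The probability of success together with a given pair $(T,t)$ is at most $\binom Ns^{-1}e^{j\lambda/3+j\lambda/16}$. Finally,
\[
\binom N{s-j}\Big/\binom Ns\le\Big(\frac s{N-s}\Big)^j\le e^{-0.9j\lambda}.
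\]
Summing over $T$ and $t$ gives at most $\lambda^2\sum_{j\ge1}e^{-j\lambda/2}\le1/8$.
\end{proof}

To pass to the general case, we make some entries so large that they only use up measurements. A related device, in which the largest entries are revealed to the decoder, appears in \cite{RG}.

\begin{proof}[Proof of Theorem \ref{th:lower}]
Let $p=r+1$, and put
\[
m'=\min\big(m,\ p\lfloor(N/2p)^{1/300}\rfloor\big),\quad n=m-m',\quad s'=s-n,\quad N'=N-n .
\]
By \eqref{standing}, $N'\ge N/2$ and $m/p\ge\max(4/3,m/2r)$. Hence Proposition \ref{prop:core} applies to $(N',m',s')$, with $\lambda\ge L-\log4$ and $c\log(m/r)\le\log\omega\le\log(m/r)$. By scaling the signal we may assume $\sigma=t_0$. The radius $\delta=\sqrt p/(256\omega)$ satisfies
\[
\frac\delta{t_0\sqrt m}\ge\frac{\omega^{\lambda/432}}{8192\,(m/r)^{3/2}}\ge(m/r)^{cL}.
\]

Let $x=(y,x')$, where $x'\in\R^{N'}$ is drawn as in the proposition, with support $S$, and $y$ is independent and uniform in the ball of radius $R$ in $\R^n$. Fix $A=[A_1,A_2]$, split in the same way. If $A_1$ is not injective, the probability of estimating $y$ within $\delta$ tends to $0$ as $R\to\infty$.

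Otherwise, let the rows of $O\in\R^{m'\times m}$ be an orthonormal basis of $(\operatorname{ran}A_1)^\perp$. Then $Ax+t_0g=A_1\tilde y+O^Tb'$, where
\[
b'=OA_2x'+t_0Og,\qquad\tilde y=y+A_1^{+}(A_2x'+t_0g).
\]
As $R\to\infty$, the total variation distance between the laws of $(x',b',\tilde y)$ and $(x',b',y)$ tends to $0$. For each fixed $y$, the last $N'$ coordinates of $\cR(A,A_1y+O^Tb')$ form a decoder for the matrix $OA_2$. So in both cases
\[
\limsup_{R\to\infty}\PP(\text{error}\le\delta\mid A)\le\tfrac14+\PP\big(\|(A_2)_S\|_F^2>16s'\mid A\big).
\]
The right side has mean at most $5/16$. By Fatou's lemma, the probability is below $1/3$ for large $R$, and hence for some fixed $x$.

Finally, a scheme that is $\kappa$-stable with probability $1/2$, run with $\eta=4\sigma\sqrt m$, has error at most $4\kappa\sigma\sqrt m$ with probability at least $15/32$. Thus $4\kappa\ge(m/r)^{cL}$.
\end{proof}

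We finish with the converse to Theorem \ref{th:iid}. Let $h_2$ denote the binary entropy, and put $\ell=h_2(\rho)/\rho\ge\log(1/\rho)$. The proof is in the spirit of the area arguments of coding theory \cite{MMU}.

\begin{theorem}\label{th:iidlower}
Let $P=N(0,1)$ in \eqref{source}, and let $\varepsilon$ be small enough in terms of $\rho$. Suppose $A_N$ has $m\le(\rho+\varepsilon)N$ rows, $\|A_N\|_F^2\le N$, and there are $\kappa$-Lipschitz maps with $\PP(\cR_N(A_Nx)=x)\to1$. Then
\[
\kappa\ge\sqrt\ell\,\varepsilon^2\Big(\frac\rho{4\varepsilon}\Big)^{\ell}.
\]
\end{theorem}

\begin{proof}
Let $\xi_j=\mathbf 1_{x_j\ne0}$ and $b_t=A_Nx+tg$. Let $\mathcal H(t)=H(\xi\mid b_t)/N$ be the normalized conditional entropy, which is nondecreasing in $t$. Given $\xi$, the vector $b_t$ is Gaussian with covariance $K=t^2I+\sum_j\xi_ja_ja_j^T$. Put $\tau_j=a_j^T(K-\xi_ja_ja_j^T)^{-1}a_j$, which is independent of $\xi_j$. Writing $\mathsf h$ for differential entropy, we have
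\[
t\frac d{dt}\mathsf h(b_t\mid\xi)=\E\,t^2\operatorname{tr}K^{-1}=m-\rho N+\rho\sum_j\E\frac1{1+\tau_j}.
\]

Given the other indicators $\xi_{-j}$, the densities $\varphi_0,\varphi_1$ of $b_t$ under $\xi_j=0,1$ satisfy $\varphi_1\ge(1+\tau_j)^{-1/2}\varphi_0$. The function $\Phi(a,a')=(a+a')h_2(a/(a+a'))$ is homogeneous of degree one and increasing in each variable. Therefore
\[
H(\xi_j\mid b_t,\xi_{-j})=\E\int\Phi\big((1-\rho)\varphi_0,\rho\varphi_1\big)\ge h_2(\rho)\,\E\frac1{1+\tau_j}.
\]
The sum of the left sides is at most $N\mathcal H(t)$. Also, $N\mathcal H(t)=H(\xi)-\mathsf h(b_t)+\mathsf h(b_t\mid\xi)$, and $\mathsf h(b_t)$ is nondecreasing. So for $t_1<t_2$,
\[
\mathcal H(t_2)-\mathcal H(t_1)\le\int_{t_1}^{t_2}\Big(\varepsilon+\frac{\mathcal H(t)}\ell\Big)\frac{dt}t .
\]
By Gr\"onwall's inequality,
\begin{equation}\label{gronwall}
\varepsilon\ell+\mathcal H(t_2)\le(\varepsilon\ell+\mathcal H(t_1))(t_2/t_1)^{1/\ell}.
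\end{equation}

Take $t_2=\ell^{-1/2}$. The mutual information between $x$ and $b_t$ is at most $\rho N/(2t^2)$, so $\mathcal H(t_2)\ge\rho\ell/2$.

Take $t_1=\varepsilon^2/\kappa$, and estimate $\xi$ by thresholding the moduli of $\hat x=\cR_N(b_{t_1})$ at $\varepsilon^{4/3}$. An error at $j$ requires $|\hat x_j-x_j|\ge\varepsilon^{4/3}$ or $0<|x_j|\le2\varepsilon^{4/3}$. With probability tending to $1$ we have $\|\hat x-x\|_2\le\varepsilon^2\|g\|_2$. So the expected fraction of errors is at most $3\varepsilon^{4/3}+o(1)$. Fano's inequality gives $\mathcal H(t_1)\le\varepsilon\ell$ for small $\varepsilon$ and large $N$. In particular $t_1<t_2$, and \eqref{gronwall} yields $t_2/t_1\ge(\rho/4\varepsilon)^\ell$.
\end{proof}

\begin{remark}
Our recovery theorems use rescaled columns and decreasing thresholds. They make no claim about the exact procedure tested in \cite{LLM}, which keeps $|T|=s$ and uses an unscaled Gaussian matrix. We have not determined the best constants in \eqref{law}. We also do not know whether an efficient decoder attains \eqref{law} when $r$ is much smaller than $\log N\log\log N$. In that range, Theorem \ref{th:last}(2) has $\log^3N$ in place of $\log N$.
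\end{remark}

\begin{thebibliography}{99}

\bibitem{CRT} E. Cand\`es, J. Romberg and T. Tao, \emph{Stable signal recovery from incomplete and inaccurate measurements}, Comm. Pure Appl. Math. 59 (2006).

\bibitem{DIPW} K. Do Ba, P. Indyk, E. Price and D. Woodruff, \emph{Lower bounds for sparse recovery}, SODA 2010; arXiv:1106.0365.

\bibitem{DJM} D. Donoho, A. Javanmard and A. Montanari, \emph{Information-theoretically optimal compressed sensing via spatial coupling and approximate message passing}, IEEE Trans. Inform. Theory 59 (2013).

\bibitem{Gor} Y. Gordon, \emph{On Milman's inequality and random subspaces which escape through a mesh in $\R^n$}, Lecture Notes in Math. 1317, Springer, 1988.

\bibitem{HL} M. Huang and S. Li, \emph{Performance analysis of tail-minimization and the linear rate of convergence of a proximal algorithm for sparse signal recovery}, arXiv:2501.15221.

\bibitem{JB} A. Joseph and A. Barron, \emph{Fast sparse superposition codes have near exponential error probability for $R<C$}, IEEE Trans. Inform. Theory 60 (2014).

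\bibitem{KXAH} M. A. Khajehnejad, W. Xu, A. S. Avestimehr and B. Hassibi, \emph{Improving the thresholds of sparse recovery: an analysis of a two-step reweighted basis pursuit algorithm}, arXiv:1111.1396.

\bibitem{KMSSZ} F. Krzakala, M. M\'ezard, F. Sausset, Y. Sun and L. Zdeborov\'a, \emph{Statistical-physics-based reconstruction in compressed sensing}, Phys. Rev. X 2 (2012).

\bibitem{LLM} C.-K. Lai, S. Li and D. Mondo, \emph{Spark-level sparsity and the $\ell_1$ tail minimization}, arXiv:1610.06853.

\bibitem{MMU} C. M\'easson, A. Montanari and R. Urbanke, \emph{Maxwell construction: the hidden bridge between iterative and maximum a posteriori decoding}, IEEE Trans. Inform. Theory 54 (2008).

\bibitem{PW} E. Price and D. Woodruff, \emph{$(1+\epsilon)$-approximate sparse recovery}, FOCS 2011; arXiv:1110.4414.

\bibitem{RW} H. Rauhut and R. Ward, \emph{Interpolation via weighted $\ell_1$ minimization}, Appl. Comput. Harmon. Anal. 40 (2016).

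\bibitem{RG} G. Reeves and M. Gastpar, \emph{Approximate sparsity pattern recovery: information-theoretic lower bounds}, arXiv:1002.4458.

\bibitem{WY} Y. Wang and W. Yin, \emph{Sparse signal reconstruction via iterative support detection}, SIAM J. Imaging Sci. 3 (2010); arXiv:0909.4359.

\bibitem{WV} Y. Wu and S. Verd\'u, \emph{Optimal phase transitions in compressed sensing}, IEEE Trans. Inform. Theory 58 (2012); arXiv:1111.6822.

\bibitem{XC} W. Xu and M. Cho, \emph{Universally elevating the phase transition performance of compressed sensing: non-isometric matrices are not necessarily bad matrices}, arXiv:1307.4502.

\end{thebibliography}

\end{document}
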